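# When Do Equally Likely Blocks Deserve Equal Weights?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distribution-aware block-sparse recovery, the weights of an $\ell_{1,2}$ norm are computed from an upper bound on the expected number of Gaussian measurements, and equally likely blocks receive equal weights. We ask whether this is right for the expected number of measurements itself, which is a nonconvex function of the weights. For every nontrivial exchangeable support distribution on three or more blocks, and every block length, we prove that equal weights are its only minimizers. For blocks of length one, they also maximize the probability of recovery at every number of measurements. The same argument shows that among Gaussian polytopes with individually scaled points, equal scales maximize the expected number of faces of every dimension. Exact counterexamples mark the limits of these results.

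## I. Introduction

Prior knowledge about the support of a signal is commonly passed to a convex decoder through weights. Let $x\in\mathbb R^n$ consist of $q$ blocks $x_1,\dots,x_q\in\mathbb R^k$, and let $\mathcal S=\{b:x_b\ne0\}$ be its random block support. Given an independent $m\times n$ matrix $A$ with i.i.d. standard normal entries, and weights $w\in(0,\infty)^q$, one solves

$$\mathsf P_w:\qquad \min_{z\in\mathbb R^n}\ \sum_{b=1}^q w_b\|z_b\|\quad\text{s.t.}\quad Az=Ax .$$

Daei, Haddadi and Amini [1] select $w$ under two kinds of information.

- *Model 1.* The probabilities $p_b=\mathbb P(b\in\mathcal S)$ are known.
- *Model 2.* The blocks are partitioned into sets $\mathcal P_1,\dots,\mathcal P_L$. The expected fraction of active blocks in each set is known, and each set receives one weight.

Their criterion is $\overline m(w)$, the expected statistical dimension of the descent cone at $x$. They minimize a separable upper bound on it. In Model 1 this gives

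$$\frac{p_b}{1-p_b}\,w_b=\mathbb E(\chi-w_b)_+, \tag{1}$$

where $\chi$ is the length of a standard normal vector in $\mathbb R^k$. Thus blocks that the prior does not distinguish get the same weight, by formula in Model 1 and by assumption in Model 2.

In this work we ask whether $\overline m$ itself favors such ties. Symmetry alone does not settle the matter. Unequal weights shrink the descent cones of some supports and enlarge those of others. Since $\overline m$ is bounded and scale invariant, it is convex neither in $w$ nor in $\log w$, unless it is constant. In fact, Section III gives symmetric priors for which unequal weights are strictly better. We prove that this never happens when $\mathcal S$ is *exchangeable*, that is, when the probability of a support depends only on its size.

### A. Related works

Weights for nonuniform priors have been derived from asymptotic thresholds or from bounds on the statistical dimension [1], [3]–[6], and by the replica method [7]. These approaches do not identify an exact minimizer in finite dimension. Díaz, Junca, Rincón and Velasco [3] introduced $\overline m$ for $k=1$. They described the projection onto the descent cone, which we use below, and searched numerically for local minima.

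The closest exact result we know is due to Traonmilin and Vaiter [8]. They show that equal weights minimize the total volume of the descent cones of $1$-sparse vectors in $\mathbb R^3$, and they regard higher dimensions as out of reach of their calculation. The optimality results for general dimension in [8], [9] use criteria based on restricted isometry instead.

For Gaussian polytopes with unequal scales, Kabluchko and Zaporozhets [10] compute expected volumes, and Kabluchko and Schange [11] give formulas for expected face numbers. Kabluchko and Thäle [12] prove that, with equal scales, expected face numbers grow with the number of points. We are not aware of an earlier result identifying the scales that maximize face numbers.

### B. Contributions

1. *Exact optimal weights.* For exchangeable supports and any $k$, flattening the weights strictly reduces the mean and every exponential moment of the required number of measurements.
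2. *Optimality of the whole success curve.* For $k=1$, flattening the weights never lowers the probability of recovery, whatever $m$ is. This is false for every $k\ge2$.
3. *Limits of tying.* Equal marginals do not suffice in Model 1. In Model 2, one weight per set can be suboptimal even when the prior is symmetric within each set.

### C. Application (Faces of Gaussian Polytopes)

For $k=1$, let $A_1,\dots,A_q\in\mathbb R^m$ be the columns of $A$, and put

$$Q^{\pm}_w=\operatorname{conv}\{\pm A_b/w_b:b\in[q]\},\qquad Q_w=\operatorname{conv}\{A_b/w_b:b\in[q]\}.$$

Recoverable signed supports correspond to faces of $Q_w^\pm$ [14]. Choosing weights for a uniformly random support therefore amounts to choosing the variances of Gaussian points so that their symmetric hull has as many faces as possible on average. Theorem 3 solves this problem for both polytopes.

*Notation.* We write $[q]=\{1,\dots,q\}$ and $y_+=\max(y,0)$. The norm $\|\cdot\|$ is Euclidean, $w_{\mathcal S}$ is the restriction of $w$ to $\mathcal S$, and $f_j$ counts $j$-dimensional faces.

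## II. Main results

Draw the rows of $A$ one at a time, and let $M_w$ be the least $m$ for which $x$ is the unique solution of $\mathsf P_w$. Recovery from $m$ measurements succeeds exactly when $M_w\le m$. As recalled in Appendix A,

$$\overline m(w)=\mathbb E M_w-\tfrac12\mathbb P(x\neq0).$$

We call $w'$ *flatter* than $w$, written $w'\prec w$, if the two vectors are not proportional and

$$w_a\ge w_b\quad\Longrightarrow\quad 1\le \frac{w'_a}{w'_b}\le\frac{w_a}{w_b}.$$

The constant vector $\mathbf 1$ is flatter than every nonconstant vector. All proofs are in the Appendix.

**Theorem 1.** *Let $q\ge3$ and $k\ge1$. Let $\mathcal S$ be exchangeable with $\mathbb P(0<|\mathcal S|<q)>0$. If $w'\prec w$, then*

$$\overline m(w')<\overline m(w)\qquad\text{and}\qquad \mathbb E\,\zeta^{M_{w'}}<\mathbb E\,\zeta^{M_w}\quad\text{for every }\zeta>1 .$$

*In particular, the minimizers of $\overline m$ are exactly the constant vectors.*

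**Corollary 1.** *Let $q\ge3$, and let the blocks be active independently with probabilities $p_b\in(0,1)$. The unweighted norm minimizes $\overline m$ if and only if $p_1=\dots=p_q$.*

**Remark 1.** Theorem 1 also applies to a fixed signal with $0<|\mathcal S|<q$ when the weights are assigned to the blocks in uniformly random order. Hence, if the sets in Model 2 are placed uniformly at random, giving them different weights strictly increases the expected number of measurements.

For scalar blocks, the comparison holds for the entire distribution of $M_w$.

**Theorem 2.** *Let $k=1$, let $\mathcal S$ be exchangeable, and let $w'\prec w$. Then for every $m$,*

$$\mathbb P(M_{w'}\le m)\ \ge\ \mathbb P(M_w\le m).$$

*The inequality is strict if $2\le m<q$ and $\mathbb P(1\le|\mathcal S|\le m)>0$.*

**Theorem 3.** *Let $m\ge2$, $0\le j\le m-1$ and $w'\prec w$. Then*

$$\mathbb E f_j(Q^\pm_{w'})>\mathbb E f_j(Q^\pm_w)\ \text{ if } q\ge m+1,\qquad \mathbb E f_j(Q_{w'})>\mathbb E f_j(Q_w)\ \text{ if } q\ge m+2 .$$

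**Remark 2 (Prior work).** The case $|\mathcal S|=1$, $m=q-1$ of Theorem 2 extends the total-volume result of [8] from $\mathbb R^3$ to every dimension $q\ge3$. Taking $w=(1,\dots,1,R)$ and $R\to\infty$ in Theorem 3 recovers the monotonicity theorem of [12] for symmetric Gaussian polytopes. The second inequality in Theorem 3 identifies the maximizer of the face-number formulas in [11].

Theorem 2 does not extend to longer blocks. At the smallest possible number of measurements, guessing the support beats every weighted norm.

**Proposition 1.** *Let $k\ge2$, and let $\mathcal S$ be uniform among sets of size $s$, where $1\le s<q$. Then*

$$\sup_w\ \mathbb P(M_w\le ks)=\binom qs^{-1},$$

*and no $w$ attains the supremum. In particular, equal weights do not maximize this probability.*

## III. Examples

We evaluate two priors with $k=1$ exactly. We use formula (7) of Appendix A, together with the fact that $\mathbb P(M_w=n\mid\mathcal S)$ is twice the Gaussian measure of the descent cone. Recall that the square cone $\{|y_1|,|y_2|\le cy_0\}$ has Gaussian measure $\frac1\pi\arcsin\frac{c^2}{1+c^2}$.

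In the first example, $q=4$ and $\mathcal S$ is $\{1,2\}$ or $\{3,4\}$ with equal probability. All $p_b$ equal $\frac12$, so (1) gives equal weights. For these, $M_{\mathbf 1}\geq2$ and $\mathbb P(M_{\mathbf 1}=2)=\frac2\pi\arcsin\frac13$. The descent cone is isometric to a line times the square cone with $c=1$, so $\mathbb P(M_{\mathbf 1}=4)=\frac13$. Therefore

$$\mathbb EM_{\mathbf 1}=\tfrac{10}3-\tfrac2\pi\arcsin\tfrac13>3.11 .$$

With $w=(\varepsilon,\varepsilon,1,1)$ and $\varepsilon\to0$, the first support needs two measurements with probability tending to one, and the second needs at most four. Thus $\limsup\mathbb EM_w\le3$. Equal marginals cannot replace exchangeability, even with a fixed support size and a transitive symmetry group.

In the second example, $q=3$, $\mathcal P_1=\{1,2\}$ and $\mathcal P_2=\{3\}$. One uniformly chosen element of $\mathcal P_1$ is active, and block $3$ is independently active with probability $p=0.9$. Normalize $\|w\|=1$ and write $w_b=\sin\theta_b$.

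For the support $\{1,3\}$, two measurements succeed with probability $2\theta_2/\pi$. For the support $\{1\}$, the descent cone has dihedral angles $\pi-2\theta_2$ and $\pi-2\theta_3$, each twice. By the spherical excess formula, two measurements then succeed with probability $2(\theta_2+\theta_3)/\pi$. Let $R$ be the probability that $|g_3|/w_3$ is the largest of the three numbers $|g_b|/w_b$, where $g$ is standard normal. Adding $\mathbb P(M_w\le1)$ and $\mathbb P(M_w\le2)$ gives

$$3-\mathbb EM_w=\frac{\theta_1+\theta_2}{\pi}+(1-p)\Big(\frac{2\theta_3}{\pi}+\frac{1-R}{2}\Big).$$

If $w_1=w_2$ and $y=w_3$, then $\theta_1+\theta_2=\frac\pi2-\arcsin(y^2)$ and $1-R=\frac4\pi\arctan y$. Since $\arcsin y+\arctan y\le3y$,

$$\mathbb EM_w\ge\frac52-\frac{0.6y-y^2}{\pi}>2.47 .$$

In contrast, $w\propto(\varepsilon^2,1,\varepsilon)$ gives $\mathbb EM_w\to2+p/2=2.45$. Splitting $\mathcal P_1$ therefore beats every choice that Model 2 allows.

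Both examples have dependent blocks. We do not know whether equally likely blocks must be tied when all blocks are independent but their probabilities are not all equal.

## Appendix

### A. Preliminaries

Fix $x\ne0$, with support $\mathcal S$ of size $s$. Probabilities in this subsection are conditional on $x$.

*Descent cone.* Let $\mathcal C$ be the closure of the descent cone of the weighted norm at $x$. Its polar $\mathcal C^\circ$ is generated by the subdifferential at $x$. Outside an event of probability zero, $\mathsf P_w$ succeeds if and only if $\ker A\cap\mathcal C=\{0\}$ [2]. For a standard normal $g\in\mathbb R^n$, put

$$Z:=\operatorname{dist}^2(g,\mathcal C^\circ)=\min_{t\ge0}\Big[\sum_{b\in\mathcal S}\Big\|g_b-tw_b\frac{x_b}{\|x_b\|}\Big\|^2+\sum_{b\notin\mathcal S}(\|g_b\|-tw_b)_+^2\Big]. \tag{2}$$

The statistical dimension of $\mathcal C$ is $\mathbb EZ$. After a rotation of the active coordinates,

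$$Z=Y+\min_{t\ge0}\Big[(\xi-t\|w_{\mathcal S}\|)^2+\sum_{b\notin\mathcal S}(\chi_b-tw_b)_+^2\Big]. \tag{3}$$

Here $Y$ is chi-square with $ks-1$ degrees of freedom, $\xi$ is standard normal, and $\chi_b=\|g_b\|$. These variables are independent and their laws do not depend on $w$.

*Intrinsic volumes.* The conic intrinsic volumes $v_0,\dots,v_n$ form a probability distribution. We use two published facts, valid for every closed convex cone $\mathcal C$ that is not a subspace.

- The Crofton formula [2] states that
$$F_m:=\mathbb P(\ker A\cap\mathcal C\ne\{0\})=2(v_{m+1}+v_{m+3}+\cdots). \tag{4}$$
- The Steiner formula [15] states that $\operatorname{dist}^2(g,\mathcal C^\circ)$ is a mixture of chi-square laws, with weight $v_i$ on $i$ degrees of freedom. Hence, for $\beta<\frac12$,
$$\mathbb Ee^{\beta Z}=\sum_i v_i\zeta^i,\qquad \zeta=(1-2\beta)^{-1/2}. \tag{5}$$

Since $F_m=\mathbb P(M_w>m)$, formula (4) gives $v_i=\frac12\mathbb P(M_w\in\{i,i+1\})$ for $i\ge1$. The same holds for $i=0$ by comparing total masses. Consequently

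$$\mathbb EZ=\mathbb EM_w-\tfrac12,\qquad \mathbb Ee^{\beta Z}=\tfrac12(1+\zeta^{-1})\,\mathbb E\zeta^{M_w}. \tag{6}$$

The cone $\mathcal C$ splits off a subspace of dimension $ks-1$, which accounts for $Y$ in (3). So $v_i=0$ for $i<ks-1$, and $v_{ks-1}$ is the probability that the minimum in (3) vanishes. It follows that $M_w\ge ks$ almost surely, and

$$\mathbb P(M_w= ks)=2v_{ks-1}=\mathbb P\Big(\frac{\chi_b}{w_b}\le\frac{|\xi|}{\|w_{\mathcal S}\|}\ \text{ for all } b\notin\mathcal S\Big). \tag{7}$$

For the empty support $M_w=0$, and for the full support $M_w=n$. An exchangeable law is a mixture of uniform laws on sets of fixed size. It therefore suffices to treat each size $1\le s\le q-1$ separately.

### B. Pairing the supports

Let $\Phi(\mathcal S,w)$, $|\mathcal S|=s$, be continuously differentiable and scale invariant in $w$. Suppose it depends on $w_{\mathcal S}$ only through $\|w_{\mathcal S}\|$. For $|\mathcal T|=s+1$ and $b\in\mathcal T$, define

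$$G_{\mathcal T}(b)=-\frac{\partial_{w_b}\Phi(\mathcal T\setminus b,w)}{w_b\,\|w_{\mathcal T\setminus b}\|^2}.$$

**Lemma 1.** *Suppose that for all $w$, all $\mathcal T$ and all $a,b\in\mathcal T$,*

$$w_b<w_a\quad\Longrightarrow\quad G_{\mathcal T}(b)\ge G_{\mathcal T}(a). \tag{8}$$

*Then $w'\prec w$ implies $\sum_{|\mathcal S|=s}\Phi(\mathcal S,w')\le\sum_{|\mathcal S|=s}\Phi(\mathcal S,w)$. If (8) is always strict, so is the conclusion.*

*Proof.* Move the weights along a path with $\dot w_b=c_bw_b$. The function $\Phi(\mathcal S,\cdot)$ depends only on the ratios $w_b/\|w_{\mathcal S}\|$ for $b\notin\mathcal S$. The logarithmic derivative of such a ratio is $\sum_{a\in\mathcal S}(c_b-c_a)w_a^2/\|w_{\mathcal S}\|^2$. Hence

$$\dot\Phi(\mathcal S,w)=\sum_{a\in\mathcal S,\ b\notin\mathcal S}w_a^2w_b^2\,(c_a-c_b)\,G_{\mathcal S\cup b}(b). \tag{9}$$

Sum over $\mathcal S$, and pair the supports $\mathcal T\setminus a$ and $\mathcal T\setminus b$:

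$$\sum_{\mathcal S}\dot\Phi(\mathcal S,w)=\sum_{\mathcal T}\sum_{\{a,b\}\subset\mathcal T}w_a^2w_b^2\,(c_a-c_b)\big(G_{\mathcal T}(b)-G_{\mathcal T}(a)\big).$$

Now take $c_b=\log(w_b/w_b')$ and the path $w_b(\varepsilon)=w'_be^{\varepsilon c_b}$, $0\le\varepsilon\le1$. By the definition of $\prec$, the inequality $c_a>c_b$ forces $w_a>w_b$ and $w'_a\ge w'_b$. It thus forces $w_a(\varepsilon)>w_b(\varepsilon)$ for $\varepsilon>0$. Every term in the last display is therefore nonnegative. Since $c$ is not constant, some term is positive when (8) is strict. ∎

To check (8) we may rescale so that $\|w_{\mathcal T}\|=1$, and write

$$w_b=\sin\theta_b,\qquad \|w_{\mathcal T\setminus b}\|=\cos\theta_b\qquad(b\in\mathcal T).$$

If $w_b<w_a$, then $w_a^2+w_b^2\le1$ gives

$$\theta_b<\theta_a,\qquad \theta_a+\theta_b\le\tfrac\pi2,\qquad \sin2\theta_b\le\sin2\theta_a. \tag{10}$$

The last two inequalities are strict when $s\ge2$.

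### C. Proof of Theorem 1 and Corollary 1

The main step is a one-dimensional inequality.

**Lemma 2.** *Let $\tau:[-1,1]\to[0,\infty)$ be nondecreasing and $1$-Lipschitz, with $\tau(r)\ge r$. Let $W:[-1,1]\to(0,\infty)$ be continuous and nonincreasing, and let $0<\eta\le\frac\pi2$. For $0<\theta<\frac\pi2$ put*

$$K_\theta(\omega)=\frac{\tau\,\big(\cos(\omega-\theta)-\tau\sin\theta\big)_+}{\cos\theta},\qquad I(\theta)=\frac{2}{\sin2\theta}\int_{\theta-\eta}^{\theta+\eta}WK_\theta(\omega)\,d\omega,$$

*where $\tau$ and $W$ are evaluated at $\sin\omega$. Then:*

1. *$I$ is nonincreasing on $(0,\frac\pi4]$.*
2. *$I(\theta)\ge I(\frac\pi2-\theta)$ for $\theta\le\frac\pi4$.*

*Proof.* With $\Delta=\tau-\sin\omega\ge0$ we have

$$K_\theta(\omega)=\tau\,(\cos\omega-\Delta\tan\theta)_+. \tag{11}$$

So $K_\theta(\omega)$ is nonincreasing in $\theta$, and it vanishes when $\cos\omega\le0$.

*Part 1.* Let $\theta\le\frac\pi4$ and $\omega_\pm=\theta\pm\eta$. The function $I$ is continuous. By (11), its right derivative satisfies

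$$\frac{\sin2\theta}2I'(\theta)=\Big[WK_\theta\Big]_{\omega_-}^{\omega_+}-\int_{\omega_-}^{\omega_+}W\tau\,1_{\{K_\theta>0\}}\Big[(\cot\theta-\tan\theta)\cos\omega+2\Delta\tan^2\theta\Big]d\omega. \tag{12}$$

The integrand is nonnegative. Hence $I'(\theta)\le0$ if $K_\theta(\omega_+)=0$.

Suppose that $K_\theta(\omega_+)>0$. Then $[\omega_-,\omega_+]\subset(-\frac\pi2,\frac\pi2)$, so $W\ge W_+:=W(\sin\omega_+)$ on this interval. Put $t_\pm=\tau(\sin\omega_\pm)$. Throughout the interval,

$$\cos(\omega-\theta)\ge\cos\eta>t_+\sin\theta\ge\tau\sin\theta .$$

The indicator in (12) and the positive part in $K_\theta$ can therefore be dropped. In particular,

$$K_\theta(\omega_+)-K_\theta(\omega_-)=(t_+-t_-)\,\frac{\cos\eta-(t_++t_-)\sin\theta}{\cos\theta}.$$

Since $0\le\tau'\le1$ almost everywhere,

$$\int_{\omega_-}^{\omega_+}\tau\cos\omega\,d\omega\ \ge\ \int_{\sin\omega_-}^{\sin\omega_+}\tau(r)\tau'(r)\,dr=\frac{t_+^2-t_-^2}2 .$$

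In (12), replace $W$ by $W_+$, discard the term with $\Delta$, and insert the last two displays. This gives

$$\frac{\sin2\theta}2I'(\theta)\le W_+\,\frac{t_+-t_-}{\sin2\theta}\,\big(2\sin\theta\cos\eta-t_+-t_-\big).$$

The right side is nonpositive, because $t_+\ge t_-$ and $t_++t_-\ge\sin\omega_++\sin\omega_-=2\sin\theta\cos\eta$.

*Part 2.* Let $\theta'=\frac\pi2-\theta$, and let $J,J'$ be the intervals of integration for $\theta,\theta'$. The two prefactors agree, and $K_\theta\ge K_{\theta'}$ on $J\cap J'$.

The reflection $\omega\mapsto\omega'=\frac\pi2-\omega$ maps $J\setminus J'$ onto $J'\setminus J$. For $\omega\in J\setminus J'$ we have $-\frac\pi2<\omega<\frac\pi4$. Thus $\sin\omega\le\cos\omega=\sin\omega'$, and $W(\sin\omega)\ge W(\sin\omega')$. Put

$$X=\tau(\sin\omega)\sin\theta,\qquad X'=\tau(\cos\omega)\cos\theta,\qquad c=\cos(\omega-\theta).$$

Then $0\le X\le X'$ and $X+X'\ge c$. Moreover,

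$$\sin\theta\cos\theta\,\big(K_\theta(\omega)-K_{\theta'}(\omega')\big)=X(c-X)_+-X'(c-X')_+ .$$

This is nonnegative if $X'\ge c$. Otherwise it equals $(X'-X)(X+X'-c)\ge0$. Integration proves Part 2. ∎

*Proof of Theorem 1.* Let $\Phi(\mathcal S,w)=\mathbb E\Psi(Z)$, where $\Psi(z)=z$ or $\Psi(z)=e^{\beta z}$ with $0<\beta<\frac12$. By (3), $\Phi$ has the invariances required in Appendix B. By (6) and Lemma 1, it suffices to prove differentiability and the strict form of (8).

*Step 1: differentiation.* The minimizer $\hat t$ in (3) is unique and continuous in $w$. Locally uniformly in $w$, it is at most a constant times $\|g\|$. Also $Z\le\|g\|^2$. The envelope theorem and dominated convergence show that $\Phi$ is continuously differentiable, with

$$-\partial_{w_b}\Phi(\mathcal S,w)=2\,\mathbb E\big[\Psi'(Z)\,\hat t\,(\chi_b-\hat tw_b)_+\big]\qquad(b\notin\mathcal S). \tag{13}$$

*Step 2: reduction to Lemma 2.* Fix $\mathcal T$ with $\|w_{\mathcal T}\|=1$. Let $\mathcal S=\mathcal T\setminus b$ and $\theta=\theta_b$. Put

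$$h(t)=\sum_{i\notin\mathcal T}(\chi_i-tw_i)_+^2,\qquad(\xi,\chi_b)=\rho(\sin u,\cos u),\qquad \omega=\theta+u .$$

The radius $\rho$ and the angle $u$ are independent, and $u$ has density proportional to $\cos^{k-1}u$ on $(-\frac\pi2,\frac\pi2)$. This density is symmetric and unimodal. By Khinchine's representation, we may take $u$ uniform on $(-\eta,\eta)$, given a random $\eta\in(0,\frac\pi2]$ that is independent of $(Y,\rho,h)$. The joint law of $(Y,\rho,h,\eta)$ is the same for every $b\in\mathcal T$.

Let $\tau(r)$ and $N(r)$ be the minimizer and the minimum of

$$t\longmapsto 1-2tr+t^2+\rho^{-2}h(\rho t),\qquad t\ge0 .$$

As a proximal map, $\tau$ is nondecreasing and $1$-Lipschitz. Since $h$ is nonincreasing, $\tau(r)\ge r_+$. The function $N$ is continuous and nonincreasing, and hence so is the positive function $W(r):=\Psi'(Y+\rho^2N(r))$.

We have the identity

$$(\xi-t\cos\theta)^2+(\chi_b-t\sin\theta)^2=\rho^2-2t\rho\sin\omega+t^2 .$$

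If the positive part on the $b$th term of (3) is removed, the minimizer therefore becomes $\rho\tau(\sin\omega)$. The original and modified objectives are strictly convex, and they agree on the relatively open set $\{t\ge0:tw_b<\chi_b\}$. A minimizer of either one that lies in this set minimizes both. So $\chi_b>\hat tw_b$ if and only if $\cos u>\tau(\sin\omega)\sin\theta$. In that case $\hat t=\rho\tau(\sin\omega)$ and $Z=Y+\rho^2N(\sin\omega)$.

Substituting in (13) and averaging over $u$ gives

$$G_{\mathcal T}(b)=\mathbb E\big[\rho^2\eta^{-1}I(\theta_b)\big], \tag{14}$$

with the same random function $I$ for every $b\in\mathcal T$.

Let $w_b<w_a$ and $\theta^*=\min(\theta_a,\frac\pi2-\theta_a)$. By (10), $\theta_b\le\theta^*\le\frac\pi4$. Lemma 2 gives $I(\theta_b)\ge I(\theta^*)\ge I(\theta_a)$, which proves (8).

*Step 3: strictness.* Let $r_0=\max_{i\notin\mathcal T}\chi_i/(\rho w_i)$, with $r_0=0$ if $\mathcal T=[q]$. Then $\tau(r)=r$ for $r\ge r_0$, and $\tau(r)>r$ for $0\le r<r_0$.

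The event $\{r_0<1,\ \eta>\frac\pi2-\theta_b\}$ has positive probability. On this event, for $\theta\in\{\theta_a,\theta_b\}$, we have $\theta-\eta<0$ and

$$I(\theta)=\frac2{\sin2\theta}\int_{\theta-\eta}^{\pi/2}WK_\theta\,d\omega>0 .$$

The prefactor, the interval and the integrand are each at least as large for $\theta_b$ as for $\theta_a$. If $s\ge2$, the prefactor is strictly larger. If $s=1$, then $q\ge3$ gives $r_0>0$ almost surely. When $\sin\omega$ is slightly below $r_0$, the number $\Delta$ is small and positive, so $K_{\theta_b}(\omega)>K_{\theta_a}(\omega)$ by (11). In both cases $I(\theta_b)>I(\theta_a)$ on the event, and (14) makes (8) strict. ∎

*Proof of Corollary 1.* Equal probabilities give an exchangeable support, so Theorem 1 applies.

Conversely, take $\Phi=\mathbb EZ$ and $w=\mathbf 1$. Then $G_{\mathcal T}(b)$ is a positive number $G_{\mathcal T}$ that does not depend on $b$. Multiply (9) by the probability of $\mathcal S$ and sum, with $c_b=-p_b$. The derivative of $\overline m$ in this direction is

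$$\sum_{|\mathcal T|\ge2}G_{\mathcal T}\,\mathbb P(\mathcal S=\mathcal T)\sum_{\{a,b\}\subset\mathcal T}(p_b-p_a)\Big(\frac1{p_b}-\frac1{p_a}\Big).$$

It is negative unless all $p_b$ are equal. ∎

### D. Proof of Theorem 2

We apply Lemma 1 with $\Phi=F_m$. The derivative formula (16) below is of the type of Schläfli's differential formula, and we derive it directly. By sign symmetry, assume $x_b>0$ on $\mathcal S$. Fix $b\notin\mathcal S$ and put $\mathcal T=\mathcal S\cup b$.

*Step 1: decomposition by active set.* For $\mathcal B\supseteq\mathcal T$, write

$$g_{\mathcal B}=t\,w_{\mathcal B}+d,\qquad d\perp w_{\mathcal B}.$$

The vector $d$ is standard normal in a space of dimension $|\mathcal B|-1$. It is independent of $t$ and of the coordinates outside $\mathcal B$.

Consider the event that the minimizer $\hat t$ in (2) is positive, that $g_i>\hat tw_i$ on $\mathcal B\setminus\mathcal S$, and that $|g_i|\le\hat tw_i$ outside $\mathcal B$. By the first-order condition for (2) (compare [3, Lemma 3.2]), this event is the intersection of

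$$\mathcal E_{\mathcal B}=\{t>0,\ |g_i|\le tw_i\text{ for }i\notin\mathcal B\}\qquad\text{and}\qquad\{d_i>0\text{ for }i\in\mathcal B\setminus\mathcal S\}.$$

On it, $\hat t=t$ and $Z=\|d\|^2$. The other sign patterns on $\mathcal B\setminus\mathcal S$ contribute equally to (13). Put $\kappa_{\mathcal B}=\mathbb E[t1_{\mathcal E_{\mathcal B}}]>0$ and

$$\Lambda_\ell=2^{\ell-s}\sum_{\mathcal B\supseteq\mathcal T,\ |\mathcal B|=\ell}\kappa_{\mathcal B}\ \mathbb E\big[d_b\,1_{\{d_i>0,\ i\in\mathcal B\setminus\mathcal S\}}\big], \tag{15}$$

where an empty sum is zero.

*Step 2: the derivative of $F_m$.* Inserting $e^{\beta\|d\|^2}$ in the expectation in (15) multiplies it by $\zeta^{|\mathcal B|}$, as the substitution $d\mapsto\zeta d$ shows. Since $-2\beta=\zeta^{-2}-1$, equations (5) and (13) give

$$\partial_{w_b}\sum_\ell v_\ell\zeta^\ell=(\zeta^{-2}-1)\sum_\ell\Lambda_\ell\zeta^\ell\qquad(\zeta>1).$$

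Each $v_\ell$ is continuously differentiable in $w$, by interpolation at $q+1$ values of $\zeta$. Comparing coefficients gives $\partial_{w_b}v_\ell=\Lambda_{\ell+2}-\Lambda_\ell$. The derivative of (4) then telescopes:

$$\partial_{w_b}F_m=-2\Lambda_{m+1}. \tag{16}$$

*Step 3: comparison.* Normalize $\|w_{\mathcal T}\|=1$. Since $d\perp w_{\mathcal B}$,

$$d_{\mathcal T}=d'-D\,w_{\mathcal T},\qquad D=\sum_{i\in\mathcal B\setminus\mathcal T}w_id_i .$$

Here $d'$ is standard normal in $\{y\in\mathbb R^{\mathcal T}:y\perp w_{\mathcal T}\}$ and is independent of $d_{\mathcal B\setminus\mathcal T}$. Its $b$th coordinate has variance $\cos^2\theta_b$. Thus $d_b=\gamma\cos\theta_b-D\sin\theta_b$, where $\gamma$ is standard normal and independent of $d_{\mathcal B\setminus\mathcal T}$. By (15) and (16),

$$G_{\mathcal T}(b)=\frac{2^{m+3-s}}{\sin2\theta_b}\sum_{\mathcal B\supseteq\mathcal T,\ |\mathcal B|=m+1}\kappa_{\mathcal B}\ \mathbb E\big[(\gamma-D\tan\theta_b)_+\,1_{\{d_i>0,\ i\in\mathcal B\setminus\mathcal T\}}\big]. \tag{17}$$

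The right side depends on $b$ only through $\theta_b$. Since $D\ge0$ on the indicated event, the sum is nonincreasing in $\theta_b$. Together with (10), this proves (8).

If $s\le m<q$, the sum is positive. For $s\ge2$, strictness then comes from the prefactor. For $s=1$ and $m\ge2$, the set $\mathcal B\setminus\mathcal T$ is nonempty, so $D>0$ on the event and the sum is strictly decreasing. Lemma 1 completes the proof. ∎

### E. Proof of Theorem 3

Put $s=j+1$. The polytopes $Q^\pm_w$ and $Q_w$ are the images under $A$ of $\operatorname{conv}\{\pm e_b/w_b\}$ and $\operatorname{conv}\{e_b/w_b\}$, where $e_b$ is the standard basis. Both images are almost surely simplicial. Almost surely, a face of dimension $j<m$ maps to a face of the image if and only if $\ker A$ meets its tangent cone only at $0$ [13], [14]. Hence

$$\mathbb Ef_j(Q_w^\pm)=2^s\sum_{|\mathcal S|=s}\big(1-F_m(\mathcal S,w)\big),$$

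and the first claim follows from Theorem 2.

For $Q_w$, the same identity holds without the factor $2^s$, with $F_m$ defined by (4) for the cone

$$\mathcal C=\{y:\langle w,y\rangle=0,\ y_i\ge0\text{ for }i\notin\mathcal S\}.$$

For this cone, (2) is replaced by

$$Z=\min_{t\in\mathbb R}\Big[\sum_{i\in\mathcal S}(g_i-tw_i)^2+\sum_{i\notin\mathcal S}(g_i-tw_i)_+^2\Big].$$

The invariances required in Appendix B still hold, and (13) holds with $g_b$ in place of $\chi_b$. The computation of Appendix D changes in two places. There is no sum over signs, so the factor $2^{\ell-s}$ disappears from (15). The event $\mathcal E_{\mathcal B}$ becomes $\{g_i\le tw_i\text{ for }i\notin\mathcal B\}$, so that

$$\kappa_{\mathcal B}=\mathbb E\Big[t\prod_{i\notin\mathcal B}\mathbb P(g_i\le tw_i\mid t)\Big].$$

When $|\mathcal B|=m+1<q$, the product is strictly increasing in the centered normal variable $t$. Hence $\kappa_{\mathcal B}>0$. Formula (17) holds with $4$ in place of $2^{m+3-s}$, and the strict comparison follows as before. ∎

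### F. Proof of Proposition 1

Let $E_0,\dots,E_q$ be independent chi-square variables with two degrees of freedom. They are exponential, so $E_0/\|w_{\mathcal S}\|^2$ has the law of $\min_{a\in\mathcal S}E_a/w_a^2$. Since $k\ge2$, each $\chi_b^2$ stochastically dominates $E_b$. Also, $E_0$ strictly dominates $\xi^2$. By (7),

$$\mathbb P(M_w\le ks\mid\mathcal S)<\mathbb P\Big(\max_{b\notin\mathcal S}\frac{E_b}{w_b^2}\le\min_{a\in\mathcal S}\frac{E_a}{w_a^2}\Big).$$

The event on the right says that $\mathcal S$ indexes the $s$ largest of the numbers $E_b/w_b^2$. These probabilities sum to one over all $\mathcal S$ of size $s$. Hence $\mathbb P(M_w\le ks)<\binom qs^{-1}$.

Finally, put weight $\varepsilon$ on one set $\mathcal S_0$ of size $s$ and weight $1$ elsewhere. As $\varepsilon\to0$, the probability (7) for $\mathcal S_0$ tends to one, so the bound is approached. ∎

## References

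[1] S. Daei, F. Haddadi and A. Amini, "Distribution-aware block-sparse recovery via convex optimization," arXiv:1809.03005.

[2] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, "Living on the edge: phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, 2014.

[3] M. Díaz, M. Junca, F. Rincón and M. Velasco, "Compressed sensing of data with a known distribution," arXiv:1603.05533.

[4] M. A. Khajehnejad, W. Xu, A. S. Avestimehr and B. Hassibi, "Analyzing weighted $\ell_1$ minimization for sparse recovery with nonuniform sparse models," arXiv:1009.3525.

[5] S. Misra and P. A. Parrilo, "Weighted $\ell_1$-minimization for generalized non-uniform sparse model," arXiv:1301.1327.

[6] A. Flinth, "Optimal choice of weights for sparse recovery with prior information," arXiv:1506.09054.

[7] T. Tanaka and J. Raymond, "Optimal incorporation of sparsity information by weighted $\ell_1$ optimization," arXiv:1001.1873.

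[8] Y. Traonmilin and S. Vaiter, "Optimality of 1-norm regularization among weighted 1-norms for sparse recovery: a case study on how to find optimal regularizations," arXiv:1803.00773.

[9] Y. Traonmilin, R. Gribonval and S. Vaiter, "A theory of optimal convex regularization for low-dimensional recovery," arXiv:2112.03540.

[10] Z. Kabluchko and D. Zaporozhets, "Expected volumes of Gaussian polytopes, external angles, and multiple order statistics," arXiv:1706.08092.

[11] Z. Kabluchko and P. Schange, "Angles of orthocentric simplices," arXiv:2505.05048.

[12] Z. Kabluchko and C. Thäle, "Monotonicity of expected $f$-vectors for projections of regular polytopes," arXiv:1704.02496.

[13] F. Affentranger and R. Schneider, "Random projections of regular simplices," *Discrete Comput. Geom.*, vol. 7, 1992.

[14] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.

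[15] M. B. McCoy and J. A. Tropp, "From Steiner formulas for cones to concentration of intrinsic volumes," *Discrete Comput. Geom.*, vol. 51, 2014.
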